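\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\ah}{\alpha}
\newcommand{\bt}{\beta}
\newcommand{\gm}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent{\em Proof#1:}\ }
\newcommand{\done}{\hfill$\Box$\medskip}
\newcommand{\rem}[1]{\smallskip\noindent{\bf Remark #1.}\ }

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf Approximation of multifractional Brownian motion with a rough smoothness index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error $\ell_n$ of the best linear approximation of rank $n$, in $L_2[0,1]$, to a harmonizable multifractional Brownian motion. Its smoothness index $\ah(t)$ is an arbitrary Borel function with values in a compact subinterval of $(0,2)$ and with essential infimum $\ah_0$. We prove that
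\[
 \ell_n^2\sim\frac{2}{\ah_0\pi^{\ah_0}}\ \min_{0=t_0<\dots<t_n=1}\ \sum_{j=1}^n\int_{t_{j-1}}^{t_j}(t_j-t_{j-1})^{\ah(t)}\,dt
\]
as $n\to\infty$ outside a set of logarithmic density zero. The exceptional set is not needed when the right-hand side is regularly varying, but it cannot be removed in general. Weyl's law for the covariance eigenvalues follows whenever $\ah(\cdot)$ has modulus of continuity $o(1/|\log h|)$, and it may fail for $O(1/|\log h|)$. For rougher indices, even the rate depends on how the values of $\ah(\cdot)$ are arranged: continuous rearrangements of $\ah_0+bt^\gm$ give every rate $\ell_n^2\asymp n^{-\ah_0}(\log n)^{-\theta/\gm}$ with $1<\theta\le\ah_0+1$.
\end{abstract}

\noindent{\bf Keywords:} multifractional Brownian motion, approximation numbers, sampling designs, Weyl's law, log-H\"older continuity.

\section{Introduction}

Multifractional Brownian motion (mBm), introduced in \cite{BJR,PL}, is the basic Gaussian model whose smoothness index $\ah(t)$ changes with time. Hashorva, Lifshits and Seleznjev \cite{HLS} studied piecewise constant approximation of locally stationary processes whose index has a unique minimum at zero, with $\ah(t)=\ah_0+bt^\gm+o(t^\gm)$. They found that the integrated mean square error has order
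\begin{equation}\label{eq:two}
 n^{-\ah_0}(\log n)^{-(\ah_0+1)/\gm}\qquad\mbox{or}\qquad n^{-\ah_0}(\log n)^{-1/\gm},
\end{equation}
according as the $n$ knots are placed optimally or regularly. To argue that no linear method improves on the first rate for mBm, they announced, without proof, a comparison with fractional Brownian motion for an arbitrary continuous index.

The error of the best linear method is the tail sum of the covariance eigenvalues. For a constant index, their asymptotics is due to Bronski \cite{Br}. Karol and Nazarov \cite{KN} proved Weyl's law for mBm, with a remainder estimate. They assume that the index is H\"older continuous, has a smooth principal part near its minimum set, and has sublevel sets of regularly varying measure. The underlying results on pseudodifferential operators, and further sufficient conditions for Weyl's law, are due to Karol \cite{K20,K22}. For Riemann--Liouville operators of variable order, Lifshits and Linde \cite{LL} obtained entropy bounds which give the exact order for several classes of indices, including $\ah_0+bt^\gm$.

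Weyl's law involves only the distribution of $\ah(\cdot)$, that is, the amount of time spent at each level of smoothness. This suggests the following question. \emph{Is the approximation error of mBm determined by the distribution of its index? If not, what does determine it?}

We show that the first answer is negative, even for continuous indices and even for the order of the error. The right characteristic is the value $R_n$ of a deterministic design problem modelled on that of \cite{HLS}. For every Borel index with values in a compact subinterval of $(0,2)$, the squared error is equivalent to an explicit constant times $R_n$ along a set of logarithmic density one. If $R_n$ is regularly varying, the equivalence holds along all integers. This gives Weyl's law under a single assumption on the modulus of continuity, $o(1/|\log h|)$, in which $o$ cannot be replaced by $O$. It also gives the rates (\ref{eq:two}) a second meaning. They bound the \emph{optimal} linear rate for all rearrangements of $\ah_0+bt^\gm$, and every intermediate power of the logarithm occurs.

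Partition functionals have been used in approximation and spectral theory since the work of Birman and Solomyak \cite{BS}. Our $R_n$ is a relative, of variable order, of the mixed entropy by which Lifshits, Linde and Shi \cite{LLS1,LLS2} described the order of small deviations of fractional Brownian motion in $L_q(\mu)$. We reduce mBm to a weighted fractional Brownian motion, using the smoothness of the generating field in the index (cf.\ \cite{AT}). We then show that, at most scales, optimality of a design forces the weight to be equidistributed inside most of its cells. This takes the place of regularity assumptions on $\ah(\cdot)$.

Section \ref{se:not} introduces the approximation problem and the design functional. Section \ref{se:res} states the general asymptotic formula and its consequences. Section \ref{se:opt} shows that two restrictions in these statements are unavoidable. All proofs are given in Section \ref{se:pro}.

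\section{Multifractional Brownian motion and linear approximation. Basic notation}\label{se:not}

\subsection{Approximation problem setting}

Consider a measurable version of the real Gaussian field
\[
 B(t,a):=\int_\R\frac{e^{itu}-1}{|u|^{(a+1)/2}}\,dW(u),\qquad t\in[0,1],\ 0<a<2,
\]
where $W$ is a Hermitian complex white noise with $\E|\int f\,dW|^2=\int|f|^2du$. Each $B(\cdot,a)$ is a fractional Brownian motion with Hurst parameter $a/2$. The mBm with smoothness index $\ah(\cdot)$ is
\[
 X(t):=B(t,\ah(t)),\qquad t\in[0,1].
\]
Our standing assumption is the following.

\smallskip
(C) $\ah:[0,1]\to[\ah_0,\ah_1]\subset(0,2)$ is a Borel function and $\ah_0=\operatorname{ess\,inf}\ah$.
\smallskip

\noindent We put
\[
 \bt(t):=\ah(t)-\ah_0,\qquad s:=\ah_0+1,\qquad \kappa:=\frac{2}{\ah_0\pi^{\ah_0}}.
\]
Lebesgue measure is denoted by $|\cdot|$. The letters $c,C$ denote positive constants which may depend on $\ah(\cdot)$, and $a_n\asymp b_n$ means that $c\le a_n/b_n\le C$ for large $n$. With $\|\xi\|^2:=\E\xi^2$, we have $\|B(t,a)-B(t',a)\|^2\le C|t-t'|^a$ for $a\in[\ah_0,\ah_1]$.

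For a measurable process $Z$, let $\|Z\|_2^2:=\int_0^1\|Z(t)\|^2dt$. A process has \emph{rank} at most $n$ if it equals $\sum_{k=1}^n\xi_kx_k(t)$, with square integrable random variables $\xi_k$ and non-random $x_k\in L_2[0,1]$. The approximation numbers of a centered process with $\|Z\|_2<\infty$ are given by
\[
 \ell_n(Z)^2:=\inf_{\operatorname{rank}Y\le n}\|Z-Y\|_2^2=\sum_{k>n}\lambda_k(Z),
\]
where $\lambda_1(Z)\ge\lambda_2(Z)\ge\dots$ are the eigenvalues of its covariance operator. (The numbering in \cite{HLS} is shifted by one.) Clearly,
\begin{equation}\label{eq:add}
 \ell_{n+k}(Z+Z')\le\ell_n(Z)+\ell_k(Z').
\end{equation}
We write $\ell_n:=\ell_n(X)$ and $\lambda_n:=\lambda_n(X)$. In our normalization, Bronski's theorem \cite{Br} reads $\lambda_n(B(\cdot,a))\sim2\pi(\pi n)^{-a-1}$. Hence
\begin{equation}\label{eq:Br}
 \ell_n(B(\cdot,\ah_0))^2\sim\kappa\,n^{-\ah_0}.
\end{equation}

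\subsection{Design functional and Weyl's law}

A design $T$ is a set of knots $0=t_0<\dots<t_n=1$, and the intervals $[t_{j-1},t_j)$ are its \emph{cells}. Let $h_T(t)$ be the length, and $\tau_T(t)$ the left endpoint, of the cell containing $t$. Define
\[
 F(T):=\int_0^1h_T(t)^{\ah(t)}dt,\qquad R_n:=\min\{F(T):\ T\mbox{ has at most $n$ cells}\}.
\]
The minimum exists by compactness and dominated convergence. It is attained with exactly $n$ cells, since splitting a cell decreases $F$. Cutting every cell into $L$ equal parts gives
\begin{equation}\label{eq:mono}
 R_{Ln}\le L^{-\ah_0}R_n,\qquad L=1,2,\dots
\end{equation}
For a smooth index, $F(T)$ describes, up to bounded factors, the error of piecewise constant approximation considered in \cite{HLS}. For a rough index it need not do so, because the increments of $X$ also reflect those of $\ah(\cdot)$.

We say that \emph{Weyl's law} holds if
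\begin{equation}\label{eq:Weyl}
 \#\{n:\lambda_n>\lambda\}\sim\frac1\pi\int_0^1\Big(\frac{2\pi}{\lambda}\Big)^{1/(\ah(t)+1)}dt\qquad\mbox{as }\lambda\to0.
\end{equation}
Define $y_n\ge1$ and $W_n$ by
\[
 V(y):=\int_0^1y^{1/(\ah(t)+1)}dt,\qquad V(y_n)=n,\qquad W_n:=\frac n{y_n}.
\]
By Lemma \ref{le:W} below, (\ref{eq:Weyl}) is equivalent to $\ell_n^2\sim\kappa W_n$. Unlike $R_n$, the quantity $W_n$ depends only on the distribution of $\ah(\cdot)$.

A set $\mathcal N$ of positive integers has \emph{logarithmic density one} if $\sum_{n\in\mathcal N,\,n\le x}1/n\sim\log x$ as $x\to\infty$.

\section{Main results}\label{se:res}

\subsection{Arbitrary smoothness index}

\begin{theorem}\label{th:main}
Let $X$ be an mBm whose index satisfies $(C)$.

{\rm(i)} There is a set $\mathcal N$ of logarithmic density one, depending on $\ah(\cdot)$, such that
\begin{equation}\label{eq:main}
 \ell_n^2\sim\kappa R_n,\qquad \lambda_n\sim\ah_0\kappa\,\frac{R_n}{n}
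\end{equation}
as $n\to\infty$, $n\in\mathcal N$.

{\rm(ii)} If $R_n$ is regularly varying, then (\ref{eq:main}) holds along all integers.

{\rm(iii)} If $R_n\asymp R_n'$ for some regularly varying sequence $R_n'$, then $\ell_n^2\asymp R_n$.
\end{theorem}

\rem{1} An mBm is often normalized, as in \cite{KN}, by a factor $\phi(\ah(t))$, where $\phi$ is positive and continuous on $(0,2)$. This only replaces $\kappa$ by $\phi(\ah_0)^2\kappa$, since by Lemma \ref{le:zone} the set $\{\bt>\delta\}$ is negligible for every $\delta>0$.

\rem{2} Point observations are enough to achieve these rates. By \cite{DC}, for every $n$-dimensional subspace of $L_2$ there is a randomized linear method which uses at most $Kn$ function values and whose expected squared error, for each function, is at most $K'$ times its squared distance from the subspace. Here $K,K'$ are absolute constants. Apply this to the first $n$ eigenfunctions. Fubini's theorem gives a deterministic linear method based on at most $Kn$ values of $X$, with integrated mean square error at most $K'\ell_n^2$.

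\subsection{Validity of Weyl's law}

Let $\omega(h):=\sup_{|t-t'|\le h}|\ah(t)-\ah(t')|$.

\begin{theorem}\label{th:Weyl}
Assume $(C)$. If $\omega(h)=o(1/|\log h|)$ as $h\to0$, then $\ell_n^2\sim\kappa W_n$, and Weyl's law holds. If $\omega(h)=O(1/|\log h|)$, then $\ell_n^2\asymp W_n$.
\end{theorem}

Nothing is assumed here about the minimum set of $\ah(\cdot)$ or about its sublevel sets. In particular, all H\"older indices with values in $(0,2)$ are covered. Unlike \cite{KN}, we give no remainder estimate.

For the local behavior considered in \cite{HLS}, no continuity away from zero is needed. For $b,\gm>0$, put
\[
 A:=\Big(\Gamma(1+1/\gm)\,(s/b)^{1/\gm}\Big)^{s}.
\]

\begin{corollary}\label{co:HLS}
Assume $(C)$. Let $\ah(t)=\ah_0+bt^\gm+o(t^\gm)$ as $t\to0$, and let $\inf_{[r,1]}\ah>\ah_0$ for every $r\in(0,1)$. Then
\[
 \ell_n^2\sim\frac{\kappa A}{n^{\ah_0}(\log n)^{(\ah_0+1)/\gm}}.
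\]
\end{corollary}

\subsection{Rearrangements of the index}

The distribution of the index gives the following bounds for all $n$.

\begin{proposition}\label{pr:bounds}
Assume $(C)$. For all $n\ge1$ and $a\in(0,2)$,
\[
 c\,|\{\ah\le a\}|^{a+1}\,n^{-a}\ \le\ \ell_n^2\ \le\ C\int_0^1n^{-\ah(t)}dt,
\]
where $c$ is an absolute constant.
\end{proposition}

\rem{3} By (\ref{eq:Br}) with $\ah_0$ replaced by $a$, Proposition \ref{pr:bounds} and dominated convergence,
\[
 \inf_n\frac{\ell_n(X)}{\ell_n(B(\cdot,a))}>0\quad\mbox{if and only if}\quad|\{\ah\le a\}|>0.
\]
This settles, on $[0,1]$, the comparison announced in \cite[Proposition 2]{HLS} for continuous indices with $\min\ah\le a$. It is true when $\min\ah<a$. When $\min\ah=a$, it is true exactly when the minimum set has positive measure.

\begin{theorem}\label{th:rearr}
Let $\ah_0,b,\gm>0$ and $\ah_0+b<2$.

{\rm(i)} If $\ah(\cdot)$ has the same distribution on $[0,1]$ as $\ah_0+bt^\gm$, then, for large $n$,
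\[
 \frac{c}{n^{\ah_0}(\log n)^{(\ah_0+1)/\gm}}\le\ell_n^2\le\frac{C}{n^{\ah_0}(\log n)^{1/\gm}}.
\]

{\rm(ii)} For every $\theta\in(1,\ah_0+1]$, there is a continuous $\ah(\cdot)$ with this distribution such that
\[
 \ell_n^2\asymp n^{-\ah_0}(\log n)^{-\theta/\gm}.
\]
\end{theorem}

\rem{4} In these examples the error comes from the set where $\bt(t)=O(1/\log n)$. If this set is an interval, the knots can be concentrated on it. If it is scattered at scales much finer than $1/n$, the knots must cover the larger region over which it is scattered. Theorem \ref{th:main} shows that every linear method suffers the same loss.

\section{Optimality}\label{se:opt}

\subsection{Optimality of the continuity assumption}

The first assertion of Theorem \ref{th:Weyl} does not extend to the assumption of the second.

\begin{proposition}\label{pr:log}
Let $\ah_0,b>0$ and $\ah_0+b<2$. There is an index with the same distribution as $\ah_0+bt$ and with $\omega(h)=O(1/|\log h|)$ such that $\ell_n^2\ge(1+c)\kappa W_n$ on a set of logarithmic density one, for some $c>0$. In particular, Weyl's law fails.
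\end{proposition}

\subsection{Necessity of the exceptional set}

Let $\mathcal C$ be the set of continuous functions $[0,1]\to(0,2)$, with the uniform metric. It is open in $C[0,1]$, hence a Baire space.

\begin{proposition}\label{pr:gen}
For all $\ah(\cdot)$ in a dense $G_\delta$ subset of $\mathcal C$,
\[
 \liminf_{n\to\infty}\frac{\ell_n^2}{R_n}=0\qquad\mbox{and}\qquad\liminf_{n\to\infty}\frac{\ell_{3n}}{\ell_n}=0.
\]
\end{proposition}

Thus, for a typical continuous index, (\ref{eq:main}) does not hold along all integers. Moreover, $\ell_n$ is not regularly varying, so Weyl's law fails.

\section{Proofs}\label{se:pro}

We use the standard facts on regular variation (asymptotic inversion, Karamata's theorems and the monotone density theorem) as given in \cite{BGT}.

\subsection{Preliminary estimates}

\begin{lemma}\label{le:W}
The sequence $W_n$ is regularly varying with index $-\ah_0$, and
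\begin{equation}\label{eq:RW}
 (1+o(1))W_n\le R_n\le n^{-\ah_0}.
\end{equation}
In particular, $R_n=n^{-\ah_0+o(1)}$. Weyl's law is equivalent to $\ell_n^2\sim\kappa W_n$. If $|\{\bt\le x\}|\sim(x/b)^{1/\gm}$ as $x\to0$, then
\begin{equation}\label{eq:Wpow}
 W_n\sim A\,n^{-\ah_0}(\log n)^{-s/\gm}.
\end{equation}
\end{lemma}

\pf{} Let $g_y(t):=y^{1/(\ah(t)+1)}$, and let $\mu_y$ be the probability measure with density $g_y/V(y)$. For $\delta>0$,
\[
 \mu_y\{\bt>\delta\}\le\frac{y^{1/(s+\delta)-1/(s+\delta/2)}}{|\{\bt\le\delta/2\}|}\to0\qquad\mbox{as }y\to\infty.
\]
Hence $V(Ly)/V(y)=\int L^{1/(\ah+1)}d\mu_y\to L^{1/s}$. So $y_n$ and $W_n$ are regularly varying, with indices $s$ and $-\ah_0$.

The upper bound in (\ref{eq:RW}) follows from (\ref{eq:mono}). For the lower bound, let $T$ have $n$ cells, so that $\int dt/h_T=n$. Put $y=y_n$ and $z:=1/(g_yh_T)$. Since $g_y^{-\ah}=g_y/y$,
\[
 yF(T)+\ah_0n=\int_0^1(z^{-\ah}+\ah_0z)g_y\,dt\ge n\int\min_{x>0}(x^{-\ah(t)}+\ah_0x)\,d\mu_y(t).
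\]
The minimum is a continuous function of $\ah(t)$, equal to $1+\ah_0$ at $\ah_0$. The right-hand side is therefore $n(1+\ah_0+o(1))$, which proves (\ref{eq:RW}).

The right-hand side of (\ref{eq:Weyl}) is $\pi^{-1}V(2\pi/\lambda)\sim V(\ah_0\kappa/\lambda)$. Thus (\ref{eq:Weyl}) is equivalent to $\lambda_n\sim\ah_0\kappa/y_n$. Since $\lambda_n$ is monotone, this is equivalent to $\ell_n^2\sim\kappa W_n$.

Under the last assumption of the lemma, Karamata's theorem gives
\[
 V(y)=y^{1/s}\int_0^1\exp\Big\{-\frac{\bt\log y}{s(s+\bt)}\Big\}dt\sim y^{1/s}\,\Gamma(1+1/\gm)\Big(\frac{s^2}{b\log y}\Big)^{1/\gm}.
\]
As $\log y_n\sim s\log n$, we get (\ref{eq:Wpow}). \done

From now on, $q:=\min(\ah_0,2-\ah_1)/4$.

\begin{lemma}\label{le:Taylor}
Let $a\in[\ah_0,\ah_1]$, $0<h\le1$ and $|t-t'|\le h$. There are Gaussian variables $\xi_k$, depending on $a,h,t,t'$, with $\xi_0=B(t,a)-B(t',a)$, such that for all $x\in[0,q]$ and $d\ge1$,
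\[
 \Big\|B(t,a+x)-B(t',a+x)-h^{x/2}\sum_{k<d}x^k\xi_k\Big\|^2\le C\,(x/q)^{2d}\,h^{a+x}.
\]
The constant depends only on $q$.
\end{lemma}

\pf{} In the integral defining the increment, write $|u|^{-x/2}=h^{x/2}e^{-xz/2}$ with $z=\log|hu|$, and expand the exponential in powers of $x$. This defines the $\xi_k$. The remainder after $d$ terms is at most
\[
 \frac{(x|z|/2)^d}{d!}\,e^{x|z|/2}\le(x/q)^de^{q|z|}.
\]
After the substitution $v=hu$, the squared norm in question is at most
\[
 (x/q)^{2d}h^{a+x}\int_\R\min(4,v^2)\,|v|^{-a-1}\max(|v|,|v|^{-1})^{2q}\,dv.
\]
The integral is bounded in terms of $q$, because $4q\le a\le2-4q$. \done

\begin{lemma}\label{le:zone}
For $0<\delta\le q$ and $m\ge1$, we have $\ell_m(X\one_{\{\bt>\delta\}})^2\le C_\delta\,m^{-\ah_0-\delta/2}$.
\end{lemma}

\pf{} Let $N\ge2$ and $\tau(t):=\lfloor Nt\rfloor/N$. On $\{\bt>\delta\}$ we have $\|X(t)-B(\tau(t),\ah(t))\|^2\le CN^{-\ah_0-\delta}$. Split this set into a bounded number of parts, on each of which $a\le\ah(t)\le a+q/2$ for some $a\in[\ah_0,\ah_1]$. On each part, apply Lemma \ref{le:Taylor} to the points $\tau(t)$ and $0$, with $h=1$ and $d=\lceil\log_2N\rceil$. This approximates $B(\tau(t),\ah(t))$ by a process of rank $O(N\log N)$, with squared error $O(N^{-2})$. For large $m$, take $N$ to be a small multiple of $m/\log m$. \done

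The next lemma reduces mBm to a weighted fractional Brownian motion. For a design $T$, put
\[
 Z_T(t):=h_T(t)^{\bt(t)/2}\big(B(t,\ah_0)-B(\tau_T(t),\ah_0)\big),
\]
so that $\|Z_T(t)\|^2\le Ch_T(t)^{\ah(t)}$.

\begin{lemma}\label{le:red}
Let $T_0,\dots,T_j$ be designs such that $T_i$ has $2^i$ cells and
\begin{equation}\label{eq:temp}
 F(T_{j-k})\le12^{k^3}F(T_j),\qquad k=1,\dots,j.
\end{equation}
Put $T=T_j$ and $m=2^j$. Then, for $0<\delta\le q/8$,
\[
 \ell_{105m}(X-Z_T)\le C\delta F(T)^{1/2}+C\Big(\int_{\{\bt>\delta\}}h_T^{\ah}\,dt\Big)^{1/2}+C_\delta\,m^{-\ah_0/2-\delta/4},
\]
where $C$ does not depend on $\delta$.
\end{lemma}

\pf{} By Lemma \ref{le:zone}, the last two terms bound $\ell_m((X-Z_T)\one_{\{\bt>\delta\}})$. It remains to work on $\{\bt\le\delta\}$. Write $h_i,\tau_i$ for $h_{T_i},\tau_{T_i}$, and suppress the argument $t$. Since $\tau_0=0$,
\[
 X(t)=\big[B(t,\ah)-B(\tau_j,\ah)\big]+\sum_{i=1}^j\big[B(\tau_i,\ah)-B(\tau_{i-1},\ah)\big].
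\]
We use Lemma \ref{le:Taylor} with $a=\ah_0$ and $x=\bt(t)$. With $h=h_j$ and $d=1$, it shows that the first bracket differs from $Z_T$ by at most $C\delta F(T)^{1/2}$ in the norm $\|\cdot\|_2$.

For the $i$-th term of the sum, put $k=j-i+1$, $d=k^3$ and $h=\max(h_i,h_{i-1})$. Then $|\tau_i-\tau_{i-1}|\le h$. The triple $(\tau_i,\tau_{i-1},h)$ is constant on each cell of the common refinement of $T_i$ and $T_{i-1}$, and there are at most $2^{i+1}=4m2^{-k}$ such cells. We obtain an approximation of rank at most $4mk^32^{-k}$, with error at most
\[
 C(\delta/q)^{k^3}\big(F(T_i)+F(T_{i-1})\big)^{1/2}\le C\big(\sqrt{12}\,\delta/q\big)^{k^3}F(T)^{1/2}.
\]
Since $\sqrt{12}\,\delta/q<1/2$, these errors sum to at most $C\delta F(T)^{1/2}$. Since $\sum_{k\ge1}k^32^{-k}=26$, the ranks sum to at most $104m$. Now apply (\ref{eq:add}). \done

\subsection{Steady sequences and the proof of Theorem \ref{th:main}}

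Put $r_j:=2^{j\ah_0}R_{2^j}$. Let $\Delta_i:=\log(r_{i-1}/r_i)$ for $i\ge1$, and $\Delta_i:=0$ for $i\le0$. By (\ref{eq:mono}) and Lemma \ref{le:W},
\begin{equation}\label{eq:Delta}
 \Delta_i\ge0,\qquad\sum_{i\le j}\Delta_i=-\log r_j=o(j).
\end{equation}
Summation by parts gives $\sum_{i\ge1}\Delta_ii^{-2}<\infty$, so we may define
\[
 \eps_j:=\sum_i\frac{\Delta_i}{(1+|i-j|)^2}.
\]
A sequence of integers $n\to\infty$ is called \emph{steady} if $\eps_{\lfloor\log_2n\rfloor}\to0$ along it. Since $\eps_{j+k}\le(1+|k|)^2\eps_j$, any sequence $n'\asymp n$ is then steady too.

In Lemmas \ref{le:steady}--\ref{le:Z}, the number $m=2^j$ runs through a steady sequence, $T$ is an optimal design with $m$ cells, and $Z:=Z_T$.

\begin{lemma}\label{le:steady}
If $n\asymp m$, then $R_n\sim(m/n)^{\ah_0}R_m$. Moreover, $\ell_{105m}(X-Z)^2=o(R_m)$.
\end{lemma}

\pf{} For a fixed large $K$, (\ref{eq:mono}) gives
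\[
 \lfloor2^{j+K}/n\rfloor^{\ah_0}R_{2^{j+K}}\le R_n\le\lfloor n/2^{j-K}\rfloor^{-\ah_0}R_{2^{j-K}},
\]
and steadiness gives $r_{j\pm K}\sim r_j$. Letting $K\to\infty$ proves the first assertion.

If $\eps_j\le1$, then $\Delta_i\le k^2$ for $j-k<i\le j$. Hence
\[
 R_{2^{j-k}}\le4^ke^{k^3}R_m\le12^{k^3}R_m,
\]
so optimal designs satisfy (\ref{eq:temp}). Halving all cells of $T$ gives
\[
 2^{\ah_0}R_{2m}\le R_m-(1-2^{-\delta})\int_{\{\bt>\delta\}}h_T^\ah\,dt.
\]
By the first assertion, the integral is $o(R_m)$. By Lemma \ref{le:W}, also $m^{-\ah_0-\delta/2}=o(R_m)$. Apply Lemma \ref{le:red} and let $\delta\to0$. \done

For a cell $I$ of $T$ with left endpoint $t_I$, let $\nu_I$ be the measure on $[0,1]$ defined by
\[
 \int g\,d\nu_I:=\frac m{R_m}\int_Ig\Big(\frac{t-t_I}{|I|}\Big)|I|^{\ah(t)}dt.
\]
Note that $\sum_I\nu_I[0,1]=m$.

\begin{lemma}\label{le:equi}
For every continuous function $g$ on $[0,1]$,
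\[
 \frac1m\sum_I\Big|\int g\,d\nu_I-\int_0^1g(v)\,dv\Big|\to0.
\]
\end{lemma}

\pf{} Fix integers $r,L\ge1$. Let $z_{I,i}:=r\,\nu_I[(i-1)/r,i/r)$ for $1\le i\le r$, and let $\langle\cdot\rangle$ denote the average over the $mr$ pairs $(I,i)$. Then $\langle z\rangle=1$, and $\langle z^{1/s}\rangle\le1$ by concavity.

Cut each cell $I$ into $r$ equal parts, and cut the $i$-th part into $\lceil Lz_{I,i}^{1/s}\rceil$ equal pieces. The new design has at most $mr(L+1)$ cells. Since $\ah(t)\ge\ah_0$,
\[
 R_{mr(L+1)}\le R_m\big\langle z\,(rLz^{1/s})^{-\ah_0}\big\rangle=R_m(rL)^{-\ah_0}\langle z^{1/s}\rangle.
\]
Lemma \ref{le:steady} gives $\liminf\langle z^{1/s}\rangle\ge(L/(L+1))^{\ah_0}$. As $L$ is arbitrary, $\langle z^{1/s}\rangle\to1$.

Thus $\langle\psi(z)\rangle\to0$, where $\psi(z):=1+(z-1)/s-z^{1/s}$. This function is positive for $z\ne1$ and grows linearly at infinity. Hence $|z-1|\le\eta+C_\eta\psi(z)$ for every $\eta>0$, and so $\langle|z-1|\rangle\to0$. The expression in the lemma is at most
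\[
 \max|g|\,\langle|z-1|\rangle+2\max_{|v-v'|\le1/r}|g(v)-g(v')|.
\]
It remains to let $r\to\infty$. \done

\begin{lemma}\label{le:Z}
Both the upper and the lower limit of $M^{\ah_0}\ell_{Mm}(Z)^2/R_m$, taken along the steady sequence, tend to $\kappa$ as the integer $M$ tends to infinity.
\end{lemma}

\pf{} \emph{Upper bound.} On a cell $I$,
\[
 Z(t)=|I|^{\ah(t)/2}B_I\big((t-t_I)/|I|\big),
\]
where $B_I$ has the law of $B(\cdot,\ah_0)$ on $[0,1]$. Replace each $B_I$ by the first $M$ terms of its Karhunen--Lo\`eve expansion. By Mercer's theorem, the variance $g(v)$ of the remainder is continuous. Lemma \ref{le:equi} gives
\[
 \frac{\ell_{Mm}(Z)^2}{R_m}\le\frac1m\sum_I\int g\,d\nu_I\to\int_0^1g(v)\,dv=\ell_M(B(\cdot,\ah_0))^2,
\]
and (\ref{eq:Br}) yields the upper bound.

\emph{Lower bound.} The covariance operator of $Z$ is $SS^*$, where $S$ acts between the complex spaces $L_2(\R)$ and $L_2[0,1]$ by
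\[
 Sg(t):=h_T(t)^{\bt(t)/2}\int_\R(e^{itu}-e^{i\tau_T(t)u})|u|^{-s/2}g(u)\,du.
\]
Let $f\in C_c^\infty(\R)$ vanish at the knots, and put $\hat f(u):=\int f(t)e^{-itu}dt$. For $g=\hat f\,|u|^{s/2}/(2\pi)$,
\[
 Sg=h_T^{\bt/2}f,\qquad\int|g|^2du=Q(f):=\frac1{4\pi^2}\int|\hat f(u)|^2|u|^s\,du.
\]
By the min-max principle, $\lambda_d(Z)\ge\lambda$ if $\int h_T^\bt|f|^2dt\ge\lambda Q(f)$ on a $d$-dimensional space of such functions.

Fix $\eta\in(0,1/8)$. We take $f=\sum_If_I$, where $f_I(t)=|I|^{\ah_0/2}\varphi_I((t-t_I)/|I|)$ and each $\varphi_I$ is smooth and supported in $[\eta,1-\eta]$. Then
\begin{equation}\label{eq:num}
 \int_0^1h_T^\bt|f|^2dt=\frac{R_m}m\sum_I\int|\varphi_I|^2d\nu_I.
\end{equation}
By scaling, $Q(f_I)=Q(\varphi_I)$ and $\int|f_I|^2=|I|^s\int|\varphi_I|^2$. Away from the origin, the Fourier transform of $|u|^s$ is a constant multiple of $|x|^{-s-1}$ (the constant is zero if $s=2$). Hence the cross terms in $Q(f)$ are bounded by
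\[
 C\sum_{I\ne J}\iint\frac{|f_I(x)||f_J(y)|}{|x-y|^{s+1}}\,dx\,dy\le C\sum_I\int|f_I(x)|^2\int_{|y-x|\ge\eta|I|}\frac{dy}{|x-y|^{s+1}}\,dx.
\]
Here we used $2|f_I(x)f_J(y)|\le|f_I(x)|^2+|f_J(y)|^2$ on the product of the supports. Thus, whatever the lengths of the cells,
\begin{equation}\label{eq:den}
 Q(f)\le\sum_I\Big(Q(\varphi_I)+C_\eta\int|\varphi_I|^2dv\Big).
\end{equation}

Fix a smooth function $\chi$, supported in $[\eta,1-\eta]$ and equal to one on $[2\eta,1-2\eta]$. For an integer $k\ge1$, let $\mathcal V$ consist of the functions
\[
 \varphi(v)=\chi(v)\sum_{|l|\le(k+1)/2}c_l\,e^{2\pi ilv/(1-4\eta)}.
\]
Then $\dim\mathcal V\ge k+1$ and $\int|\varphi|^2\ge(1-4\eta)\sum|c_l|^2$. The frequencies are at most $\Omega:=\pi(k+1)/(1-4\eta)$ in absolute value. Since $\hat\chi$ decays rapidly,
\[
 |\hat\varphi(u)|^2\le C_\eta\,k\,|u|^{-8}\int|\varphi|^2dv\qquad\mbox{for }|u|\ge(1+\eta)\Omega.
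\]
Using Plancherel's identity for the remaining $u$, we get
\begin{equation}\label{eq:Q}
 Q(\varphi)\le\Big(\frac{(1+\eta)^s\Omega^s}{2\pi}+C_\eta\Big)\int|\varphi|^2dv,\qquad\varphi\in\mathcal V,
\end{equation}
with $C_\eta$ independent of $k$.

Apply Lemma \ref{le:equi} to the finitely many products $\varphi\overline{\varphi'}$ of elements of a basis of $\mathcal V$. For all but $o(m)$ cells,
\[
 \int|\varphi|^2d\nu_I\ge(1-\eta)\int|\varphi|^2dv\qquad\mbox{for all }\varphi\in\mathcal V.
\]
Let $\varphi_I$ range over $\mathcal V$ on these cells, and let $\varphi_I=0$ on the others. For large $m$, this space has dimension at least $km$. By (\ref{eq:num})--(\ref{eq:Q}),
\[
 b_k:=\liminf\frac{m\,\lambda_{km}(Z)}{R_m}\ge\frac{1-\eta}{(1+\eta)^s\Omega^s/(2\pi)+C_\eta}.
\]
Letting $k\to\infty$ and then $\eta\to0$ gives $\liminf_kk^sb_k\ge2\pi^{1-s}=\ah_0\kappa$. Finally, $\ell_{Mm}(Z)^2\ge m\sum_{k>M}\lambda_{km}(Z)$, so Fatou's lemma yields
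\[
 \liminf\frac{\ell_{Mm}(Z)^2}{R_m}\ge\sum_{k>M}b_k\ge(\kappa+o(1))M^{-\ah_0}\qquad\mbox{as }M\to\infty.
\]
This is the lower bound. \done

\begin{lemma}\label{le:key}
Relations (\ref{eq:main}) hold along every steady sequence.
\end{lemma}

\pf{} Fix $K\ge7$. Put $m:=2^{\lfloor\log_2n\rfloor-K}$ and $M:=\lfloor n/m\rfloor\in[2^K,2^{K+1})$. The sequence $m$ is steady. Splitting the sequence into finitely many parts, we may assume that $M$ is constant. By (\ref{eq:add}) and Lemma \ref{le:steady},
\[
 \ell_{(M+106)m}(Z)-o(R_m^{1/2})\le\ell_n\le\ell_{(M-105)m}(Z)+o(R_m^{1/2})
\]
and
\[
 (M+1)^{-\ah_0}+o(1)\le R_n/R_m\le M^{-\ah_0}.
\]
Applying Lemma \ref{le:Z} and letting $K\to\infty$, we get $\ell_n^2\sim\kappa R_n$.

For fixed $x>0$, the sequence $n':=\lfloor xn\rfloor$ is also steady. By Lemma \ref{le:steady}, $\ell_{n'}^2\sim\kappa x^{-\ah_0}R_n$. The quotient $(\ell_n^2-\ell_{n'}^2)/(n'-n)$ is at most $\lambda_n$ if $x>1$, and at least $\lambda_n$ if $x<1$. Letting $x\to1$ gives the second relation. \done

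\pf{ of Theorem \ref{th:main}} (i) Since $\sum_{l\in\mathbb Z}(1+|l|)^{-2}<3$, (\ref{eq:Delta}) gives
\[
 \sum_{j=1}^J\eps_j\le3\sum_{i\le2J}\Delta_i+4J\sum_{i>2J}\frac{\Delta_i}{i^2}=o(J).
\]
A nonnegative sequence whose Ces\`aro means tend to zero converges to zero along a set $\mathcal J$ of natural density one. The set $\mathcal N:=\{n:\lfloor\log_2n\rfloor\in\mathcal J\}$ has logarithmic density one and forms a steady sequence. Apply Lemma \ref{le:key}.

(ii) By Lemma \ref{le:W}, the index of regular variation is $-\ah_0$. Thus $\Delta_i\to0$, so $\eps_j\to0$, and the sequence of all integers is steady.

(iii) The index of $R_n'$ is again $-\ah_0$. Hence the $\Delta_i$ are bounded, and there is $D$ such that
\[
 \limsup_{j\to\infty}(\Delta_{j+1}+\dots+\Delta_{j+K})\le D\qquad\mbox{for every }K.
\]
Writing $\eps_j=\sum_l(1+|l|)^{-2}\Delta_{j+l}$ and using the reverse Fatou lemma, we get
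\[
 \limsup_{j\to\infty}(\eps_{j+1}+\dots+\eps_{j+K})\le3D.
\]
There is $\eps>0$ such that $\kappa/2\le\ell_{2^j}^2/R_{2^j}\le2\kappa$ for all large $j$ with $\eps_j\le\eps$; otherwise some steady sequence would contradict Lemma \ref{le:key}. If $K>3D/\eps$, every block of $K$ consecutive large integers contains such a $j$. Since $\ell_n$ is monotone and $R_{n'}\asymp R_n$ for $n'\asymp n$, the assertion follows. \done

\subsection{Weyl's law and the bounds for all $n$}

\pf{ of Theorem \ref{th:Weyl}} Put $y=y_n$, $g(t):=y^{1/(\ah(t)+1)}\ge y^{1/3}$ and $k:=\lfloor y^{1/4}\rfloor$. Divide $[0,1]$ into $k$ equal blocks $J$. On each block, $g$ varies by a factor of at most $D_n:=y^{\omega(1/k)}$. Cut $J$ into $\lfloor|J|\min_Jg\rfloor$ equal cells, and note that $|J|\min_Jg\ge y^{1/12}\to\infty$. The resulting design has at most $\int g=n$ cells, and $h_T\le(1+o(1))D_n/g$ uniformly. Hence
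\[
 R_n\le(1+o(1))D_n^2\int_0^1g^{-\ah}dt=(1+o(1))D_n^2W_n.
\]
Under the first assumption $D_n\to1$, and under the second $D_n$ is bounded. By (\ref{eq:RW}), we have $R_n\sim W_n$ or $R_n\asymp W_n$, respectively. Apply Lemma \ref{le:W} and parts (ii) and (iii) of Theorem \ref{th:main}. \done

\pf{ of Corollary \ref{co:HLS}} Relation (\ref{eq:Wpow}) applies to $\ah(\cdot)$. For $0<b'<b$ there is $\delta>0$ such that
\[
 \ah(t)\ge\tilde\ah(t):=\ah_0+\min(b't^\gm,\delta).
\]
The index $\tilde\ah$ is H\"older continuous, so the preceding proof gives $R_n(\ah)\le R_n(\tilde\ah)\sim W_n(\tilde\ah)$. Use (\ref{eq:Wpow}) for $\tilde\ah$ and let $b'\to b$. Together with (\ref{eq:RW}), this gives $R_n\sim An^{-\ah_0}(\log n)^{-s/\gm}$. Apply Theorem \ref{th:main}(ii). \done

The next lemma adapts Ingham's method \cite{In} for exponential sums with separated frequencies.

\begin{lemma}\label{le:Gram}
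Let $h>0$, and let $t_1,\dots,t_N\in[0,1]$ satisfy $t_1\ge Nh$, $t_{k+1}-t_k\ge h$ and $\ah(t_k)\le a<2$. Then, for every process $Y$ of rank at most $n$,
\[
 \sum_{k=1}^N\|X(t_k)-Y(t_k)\|^2\ge c\,(N-n)h^a,
\]
where $c$ is an absolute constant.
\end{lemma}

\pf{} Fix a nonzero smooth function $\psi:\R\to[0,1]$ supported in $[1,2]$. Put $a_k:=\ah(t_k)$ and
\[
 G_{kl}(x):=\int e^{ixv}v^{-1-(a_k+a_l)/2}\psi(v)\,dv.
\]
Then $G_{kk}(0)\ge c_1$ and $|G_{kl}(x)|\le C_1x^{-2}$, with absolute constants. Let $w:=h/L$, where $L\ge1$. For real $x_k$, put $z_k:=x_kw^{a_k/2}$. In the spectral integral for the variance of $\sum x_kX(t_k)$, insert the factor $\psi(wu)$ and substitute $v=wu$. Expanding the square and dropping the nonnegative term that contains no exponentials, we obtain
\begin{align*}
 \Big\|\sum_kx_kX(t_k)\Big\|^2&\ge\sum_{k,l}z_kz_l\operatorname{Re}\Big[G_{kl}\Big(\frac{t_k-t_l}w\Big)-2G_{kl}\Big(\frac{t_k}w\Big)\Big]\\
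 &\ge\Big(c_1-\frac{\pi^2C_1}{3L^2}-\frac{2C_1}{L^2N}\Big)\sum_kz_k^2.
\end{align*}
Take $L$ to be a large absolute constant. Then all eigenvalues of the covariance matrix of $(X(t_k))$ are at least $ch^a$. The vector $(Y(t_k))$ lies in a fixed subspace of dimension at most $n$. Projecting onto its orthogonal complement proves the lemma. \done

\pf{ of Proposition \ref{pr:bounds}} Let $E:=\{\ah\le a\}$ have positive measure, and put
\[
 \zeta(v):=\min\{t:|E\cap[0,t]|\ge v\},\qquad0<v<|E|.
\]
This map sends Lebesgue measure to Lebesgue measure on $E$. Also, $\zeta(v)\ge v$ and $\zeta(v')-\zeta(v)\ge v'-v$ for $v'>v$. Put $N=2n$ and $h=|E|/(2N)$. For almost every $v\in(0,h)$, Lemma \ref{le:Gram} applies to the points $t_k=\zeta(v+(N+k-1)h)$. Integrating over $v$ gives $\ell_n^2\ge cnh^{a+1}$, which is the lower bound.

For the upper bound, let $U_n:=\int_0^1n^{-\ah(t)}dt$ be the value of $F$ at the equidistant design with $n$ cells. Since $U_n\le L^2U_{Ln}$, equidistant designs satisfy (\ref{eq:temp}). Moreover, $U_m\ge R_m=m^{-\ah_0+o(1)}$. Lemma \ref{le:red} with $\delta=q/8$, together with $\|Z_T\|_2^2\le CU_m$, gives $\ell_{105m}^2\le CU_m$ for $m=2^j$. The general case follows from the monotonicity of $\ell_n$ and the inequality $U_m\le210^2U_{210m}$. \done

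\subsection{Examples}

\pf{ of Theorem \ref{th:rearr}} For (i), we may assume (C) after changing $\ah(\cdot)$ on a null set. Use Proposition \ref{pr:bounds} with $a=\ah_0+1/\log n$, and note that $\int_0^1n^{-bt^\gm}dt\asymp(\log n)^{-1/\gm}$.

For (ii), put $\rho:=\ah_0\gm/(\theta-1)\ge\gm$, and let
\[
 N_k:=3^{\lceil2^{\rho k}\rceil},\qquad H_k:=\prod_{i=1}^k(2N_i)^{-1},\qquad\mbox{so that}\quad\log(1/H_k)\asymp2^{\rho k}.
\]
The intervals of the uniform partition of $[0,1]$ with step $H_k$ are called \emph{$k$-blocks}. We construct continuous functions $\sigma_k$ which map each $k$-block affinely onto a dyadic interval of length $2^{-k}$. Let $\sigma_0(t)=t$. Each half of a $k$-block is mapped by $\sigma_k$ onto a dyadic interval of length $2^{-k-1}$. On this half, let $\sigma_{k+1}$ traverse the same dyadic interval $N_{k+1}$ times, back and forth, at constant speed and from the same starting point. Since $N_{k+1}$ is odd, the values at the endpoints are unchanged.

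The functions $\sigma_k$ converge uniformly to a continuous function $\sigma$. Each step preserves the distribution of the values on every block of the earlier levels. Hence, on each $k$-block, $\sigma$ is uniformly distributed over the corresponding dyadic interval. In particular, $\sigma$ preserves Lebesgue measure. Also, $|\sigma(t)-\sigma(t')|\le2^{1-k}$ if $|t-t'|\le H_k$, so the modulus of continuity of $\sigma$ is $O(|\log h|^{-1/\rho})$.

Take $\ah:=\ah_0+b\sigma^\gm$. By Theorem \ref{th:main}(iii), it suffices to show that
\begin{equation}\label{eq:ex}
 R_n\asymp n^{-\ah_0}(\log n)^{-1/\gm-\ah_0/\rho}.
\end{equation}

\emph{Upper bound.} Let $k$ be the largest integer with $H_k\ge n^{-1/2}$. Then $2^k\asymp(\log n)^{1/\rho}$. Put $p_i:=2^k/((i+1)(i+2))$ for $0\le i<2^k$. Cut each $k$-block that is mapped onto $[i2^{-k},(i+1)2^{-k}]$ into $\lceil np_iH_k\rceil$ equal cells. In total there are at most $n+1/H_k\le2n$ cells. For large $n$, their lengths satisfy
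\[
 h_T\le\frac1{np_i}\le\frac{(2^k\sigma+2)^2}{n2^k}\le n^{-1/2}.
\]
Since $2^k\le C(\log n)^{1/\gm}$, it follows that
\[
 R_{2n}\le(n2^k)^{-\ah_0}\int_0^1(2^kx+2)^{2\ah_0}n^{-bx^\gm/2}dx\le C(n2^k)^{-\ah_0}(\log n)^{-1/\gm}.
\]

\emph{Lower bound.} Now let $k$ be the smallest integer with $H_k\le n^{-2}$. Again $2^k\asymp(\log n)^{1/\rho}$. Fix $\delta\in(0,1]$, and let $w(t)\le1$ be the average of $n^{-(1+\delta)\bt}$ over the $k$-block containing $t$. For an optimal design $T$, the function $p:=1/(nh_T)$ is a probability density. Let $G$ be the union of the open $k$-blocks which contain no knot and on which $p\le n^\delta$. Its complement has measure at most $nH_k+n^{-\delta}\le2n^{-\delta}$. On each block of $G$, the function $p$ is constant and $h_T\ge n^{-1-\delta}$. By H\"older's inequality,
\begin{equation}\label{eq:Hold}
 R_n\ge n^{-\ah_0}\int_Gp^{-\ah_0}w\,dt\ge n^{-\ah_0}\Big(\int_0^1w^{1/s}dt-2n^{-\delta}\Big)_+^s.
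\end{equation}
The blocks mapped onto $[0,2^{-k}]$ have total length $2^{-k}$, and on them
\[
 w\ge2^k\int_0^{2^{-k}}n^{-2bx^\gm}dx\ge c\,2^k(\log n)^{-1/\gm}.
\]
Thus $R_n\ge c(n2^k)^{-\ah_0}(\log n)^{-1/\gm}$, and (\ref{eq:ex}) is proved. \done

\pf{ of Proposition \ref{pr:log}} Use the preceding construction with $\gm=\rho=1$. Then $\omega(h)=O(1/|\log h|)$. Take $k$ as in (\ref{eq:Hold}). On every $k$-block, $n^{-(1+\delta)\bt}$ is distributed as a constant multiple of $e^{-zv}$, where $v$ is uniform on $[0,1]$ and $z=(1+\delta)b2^{-k}\log n$. For large $n$ and all $\delta\in(0,1]$, the number $z$ stays in a fixed compact subset of $(0,\infty)$. By strict concavity, there is $c>0$, independent of $n$ and $\delta$, such that
\[
 \Big(\int_0^1e^{-zv}dv\Big)^{1/s}\ge(1+c)\int_0^1e^{-zv/s}dv.
\]
Therefore
\[
 \int_0^1w^{1/s}dt\ge(1+c)\int_0^1n^{-(1+\delta)bx/s}dx\sim\frac{1+c}{1+\delta}\cdot\frac{s}{b\log n}.
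\]
Use (\ref{eq:Hold}) and (\ref{eq:Wpow}), and let $\delta\to0$. We get $\liminf R_n/W_n\ge(1+c)^s$. It remains to apply Theorem \ref{th:main}(i). \done

\pf{ of Proposition \ref{pr:gen}} For fixed $n$, both $\ell_n$ and $R_n$ are continuous under convergence in measure of indices with values in a fixed compact subinterval of $(0,2)$. Indeed, $|\ell_n(X)-\ell_n(X')|\le\|X-X'\|_2$, and $|h^a-h^{a'}|\le C|a-a'|$ uniformly in $h\in(0,1]$. Hence the sets
\[
 \mathcal G_k:=\big\{\ah\in\mathcal C:\ k\,\ell_{3n}^2<\min(\ell_n^2,R_{3n})\mbox{ for some }n\ge k\big\}
\]
are open. By Baire's theorem, it suffices to show that they are dense.

Take $\ah\in\mathcal C$ and $0<\eta<\ah_0/2$. Choose an interval $J=[u,u+|J|]$, with $u\ge|J|>0$, on which $\ah\le\ah_0+\eta$. For large $n$, put $h:=|J|/(2n)$, $a:=\ah_0-2\eta$ and
\[
 E:=\bigcup_{i=0}^{2n-1}\big[u+ih,\ u+ih+n^{-1-\eta}\big].
\]
Let $\ah':=a$ on $E$ and $\ah':=\ah$ elsewhere, and let $X'$ be the corresponding mBm.

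Outside $E$, approximate $X'=X$ with rank $n$, using Proposition \ref{pr:bounds}. On each of the $2n$ components of $E$, approximate $X'=B(\cdot,a)$ by its initial value. This gives
\[
 \ell_{3n}(X')^2\le Cn^{-\ah_0}+Cn^{-\eta-(1+\eta)a}=o(n^{-\eta-a}).
\]
Next, apply Lemma \ref{le:Gram} to the $2n$ points $u+ih+v$, and integrate over $0<v<n^{-1-\eta}$. We get $\ell_n(X')^2\ge cn^{-\eta-a}$.

Finally, surround the components of $E$ by concentric open windows of length $h$. These windows are disjoint. A design with $3n$ cells has $3n+1$ knots, so at least $(n-1)/2$ windows contain at most one knot. In such a window, every cell that meets the component of $E$ has an endpoint outside the window, and hence has length at least $h/4$. Therefore $R_{3n}(\ah')\ge cn^{-\eta-a}$.

For large $n$, the index $\ah'$ thus satisfies the strict inequality defining $\mathcal G_k$. By continuity, so does $(1-\varphi)\ah+\varphi a$, where $\varphi$ is continuous, $0\le\varphi\le\one_E$, and $\varphi$ is close enough to $\one_E$ in measure. This index belongs to $\mathcal C$ and differs from $\ah$ by at most $3\eta$. Hence $\mathcal G_k$ is dense. \done

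\end{document}
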